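# The f-Adjusted Mixture: a Decomposition into Expanders by Small Diagonal Modifications

Claude

*Autonomous unpublished manuscript*

## Abstract

Take any weighted graph. Kurras, von Luxburg and Blanchard (2014) showed how to re-weight it to a new degree vector $\mathbf f$ so that its normalized Laplacian changes only on the diagonal. We ask whether the graph is a mixture of such $\mathbf f$-adjusted graphs that have no cluster structure left, and prove that it is. Suppose that the Laplacian has $k$ eigenvalues below $\kappa$. Then, up to one percent of its volume, the graph is a mixture of $O(k)$ adjusted graphs whose Laplacians lie within $\kappa$ of the original one and have spectral gap $\Omega(\kappa/\log k)$. Both orders are optimal, and neither depends on the number $n$ of vertices. The main tool applies to every real symmetric matrix: a diagonal modification of size $\varepsilon$ can separate the two smallest eigenvalues by $\Omega(\varepsilon/\log n)$. We also construct exact mixtures that lose an $\varepsilon$-fraction of the edge weight and have gap $\varepsilon/\log n$, which partitions cannot achieve.

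## 1. Introduction

Suppose that we want to split a graph $G$ into clusters, each so well connected that spectral clustering finds nothing further in it. The usual strategy is to cut along the second eigenvector and recurse. If an $\varepsilon$-fraction of the edges may be cut, this gives clusters with spectral gap of order $\varepsilon^2/\log^2 n$ (Kannan et al., 2004; Spielman & Teng, 2011). The squares come from Cheeger's inequality, which is needed to turn an eigenvector into a set.

For a probability density one would rather look for a mixture $p=p_1+\dots+p_T$ of overlapping components. To do the same for a graph, we need to know which graph belongs to a component. Kurras et al. (2014) supply this object: their $\mathbf f$-adjusted graph re-weights $G$ so that its cuts and volumes represent another density. They study one prescribed $\mathbf f$ at a time. We ask what a family of adjustments can do. *Is every graph a mixture of its own adjustments, each with a large spectral gap, and how far must these move the Laplacian?*

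The *algebraic interpretation* of this question concerns diagonal modifications. By Weyl's inequality, a modification of size $\kappa$ raises the second eigenvalue by at most $\kappa$. We show that a gap of $\kappa$ can always be reached up to a logarithm, and by enough different modifications to reassemble the graph. The *geometric interpretation* is that, in neighborhood graphs, this logarithm is controlled by the dimension. Our results are as follows.

(a) Opening a gap: we determine, up to a constant, the worst-case gap that a bounded diagonal modification can open at the bottom of a spectrum.

(b) Few components: $O(k)$ adjusted graphs with gap $\Omega(\lambda_{k+1}/\log 2k)$ approximate $G$, where $\lambda_{k+1}$ is the $(k+1)$-th Laplacian eigenvalue. For partitions into at most $k$ sets, Oveis Gharan & Trevisan (2014) obtain inner conductance $\Omega(\lambda_{k+1}/k^2)$, hence gap $\Omega(\lambda_{k+1}^2/k^4)$.

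(c) Exact mixtures: a soft form of recursive spectral clustering attains the optimal order $\varepsilon/\log n$.

(d) Neighborhood graphs: we bound the gap independently of the sample size, the bandwidth and the positions of the points.

## 2. Applications

We begin with two uses of the results.

### 2.1. Soft spectral clustering

Cutting a long cycle into arcs of length $L$ loses a fraction $1/L$ of its edges and leaves gaps of order $1/L^2$. Now cover it instead by the bumps $\sin^2(\pi i/L)$, $0<i<L$, shifted by multiples of $L/2$. They sum to one. Their adjusted graphs together lose the fraction $1-\cos(\pi/L)$ of the edge weight, and each has gap $\cos(\pi/L)-\cos(2\pi/L)$. The gap is now about three times the loss, instead of its square.

The following procedure has a similar effect on every graph.

(1) Start with the degree vector $\mathbf d$ as the only component.

(2) For each component $\mathbf f$ whose adjusted graph has gap below $\varepsilon/\log n$, compute its NCut score vector. Map it affinely to a vector $\boldsymbol\theta$ with minimum $0$ and maximum $\pi/2$. Replace $\mathbf f$ by $\mathbf f\cos^2\boldsymbol\theta$ and $\mathbf f\sin^2\boldsymbol\theta$.

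(3) Rescale the components so that at most $n$ remain, as described in the supplement.

(4) Repeat (2) and (3) until no component is split.

Theorem 4.4 shows that this stops after fewer than $n$ rounds and loses at most an $\varepsilon$-fraction of the edge weight.

### 2.2. Separating the smallest eigenvalue

The gap above the smallest eigenvalue of a symmetric matrix governs the stability of its eigenvector. Suppose that we may change only the diagonal, by at most $\varepsilon$. Lowering the entry at which the eigenvector is largest in absolute value gives a gap of at least $\varepsilon/n$, by interlacing. Theorem 4.1 improves this to the optimal order $\varepsilon/\log n$.

## 3. The f-Adjusted Mixture

### 3.1. Graph notation

Let $G=(V,E,W)$ be a connected graph on $n\ge2$ vertices with symmetric weights $w_{ij}\ge0$. Selfloops are allowed. We scale $W$ so that the degree vector $\mathbf d=W\mathbf 1$ sums to one. With $D=\operatorname{diag}(\mathbf d)$, put $A=D^{-1/2}WD^{-1/2}$ and $\mathcal L=I-A$. Then $\|A\|=1$, $\mathcal L\succeq0$ and $\mathcal L\sqrt{\mathbf d}=0$.

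Products and functions of vectors are taken element-wise. Unmarked norms are Euclidean or spectral, and logarithms are natural. Eigenvalues are ordered increasingly. We write $\operatorname{gap}(M)=\lambda_2(M)-\lambda_1(M)$ and $\operatorname{vol}(\mathbf f)=\sum_if_i$.

### 3.2. Definition of the mixture

**f-adjusting.** Let $\mathbf f\ge0$ be nonzero. Following Kurras et al. (2014), define the weights $\tilde W_{\mathbf f}=[a_{ij}\sqrt{f_if_j}]_{ij}$ and add selfloops, possibly negative, that make the degrees equal to $\mathbf f$. We allow zero entries in $\mathbf f$ and delete those vertices. The normalized Laplacian of the resulting graph is

$$\mathcal L_{\mathbf f}=\operatorname{diag}\big((A\sqrt{\mathbf f})/\sqrt{\mathbf f}\big)-A,$$

restricted to the support of $\mathbf f$. It does not change when $\mathbf f$ is scaled. Its second eigenvalue is the minimum of $\mathcal E_{\mathbf f}(\mathbf g)/\operatorname{Var}_{\mathbf f}(\mathbf g)$, where

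$$\mathcal E_{\mathbf f}(\mathbf g)=\tfrac12\sum_{i,j}a_{ij}\sqrt{f_if_j}\,(g_i-g_j)^2,\qquad \operatorname{Var}_{\mathbf f}(\mathbf g)=\min_{b\in\mathbb R}\sum_if_i(g_i-b)^2 .$$

A minimizer is called an **NCut score vector**. Indicator vectors show that every normalized cut of the adjusted graph is at least $\lambda_2(\mathcal L_{\mathbf f})$. For a single vertex we set $\lambda_2=\infty$.

**Loss.** The total weight of the added selfloops is

$$\ell(\mathbf f)=\operatorname{vol}(\mathbf f)-\sum_{i,j}a_{ij}\sqrt{f_if_j}=\langle\sqrt{\mathbf f},\mathcal L\sqrt{\mathbf f}\rangle .$$

For $\mathbf f>0$ we have $\ell(\mathbf f)\le\|\mathcal L_{\mathbf f}-\mathcal L\|\operatorname{vol}(\mathbf f)$, because $\mathcal L_{\mathbf f}\sqrt{\mathbf f}=0$.

**Mixtures.** An **exact mixture** is a family of nonzero vectors $\mathbf f^t\ge0$ with $\sum_t\mathbf f^t=\mathbf d$. By Cauchy–Schwarz, $\sum_t\tilde W_{\mathbf f^t}\le W$ entrywise. The missing weight is $\sum_t\ell(\mathbf f^t)$, the **loss** of the mixture.

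A partition of $V$ into sets $S$ is the special case with components $\mathbf d\mathbf 1_S$. The adjusted graphs are then the induced subgraphs with degree-preserving selfloops, and the loss is the fraction of weight between different parts. Thus exact mixtures generalize expander decompositions.

## 4. Algebraic Interpretation

We use the following form of Theorem 4.3 of Kurras et al. (2014). Let $Y$ be diagonal. By Perron–Frobenius, the smallest eigenvalue of $\mathcal L+Y$ has a positive unit eigenvector $\mathbf u$. For $\mathbf f=\mathbf u^2$,

$$\mathcal L_{\mathbf f}=\mathcal L+Y-\lambda_1(\mathcal L+Y)\,I, \tag{1}$$

since both sides agree off the diagonal and annihilate $\mathbf u$. We can therefore search for $Y$ instead of $\mathbf f$. The proofs for this section and the next follow the references, in the supplement.

### 4.1. A small diagonal modification opens a gap

The first theorem makes no assumption on the signs of the entries.

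**Theorem 4.1 (Spectral Isolation).** *Let $M$ be a real symmetric $n\times n$ matrix, $n\ge2$, and let $\varepsilon>0$. Suppose that at most $k$ eigenvalues of $M$ are smaller than $\lambda_1(M)+\varepsilon$. Then there is a diagonal matrix $X$ with entries in $[0,\varepsilon]$ such that*

$$\operatorname{gap}(M+X)\ \ge\ 2^{-16}\,\frac{\varepsilon}{\log 2k}.$$

*Given the eigenvectors for these eigenvalues, $X$ is found by $O(\log 2k)$ computations of two lowest eigenvectors.*

The idea is to decrease the sum of the Rayleigh quotient and an entropy. A small gap provides a plane of almost optimal vectors, and the absolute values of these vectors cannot all be alike. By concavity, one of them makes a definite amount of progress. We clip the entropy so that its range is $O(\log 2k)$ and its gradient is bounded. This gradient is the modification $X$.

### 4.2. Every graph is a mixture of small modifications

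A single modification may concentrate $\mathbf f$ on a small part of the graph. Our main theorem shows that few of them account for almost all of it.

**Theorem 4.2 (Mixture of Expanders).** *Let $\kappa>0$ and $0<\delta<1$, and let $k$ be the number of eigenvalues of $\mathcal L$ smaller than $\kappa/\delta$. For $T=\lceil20k/\delta^2\rceil$ there are probability vectors $\mathbf f^1,\dots,\mathbf f^T>0$ with the following properties.*

*(i) Every modification is small: $\|\mathcal L_{\mathbf f^t}-\mathcal L\|\le\kappa$.*

*(ii) Every component has a large gap:*

$$\lambda_2(\mathcal L_{\mathbf f^t})\ \ge\ 2^{-23}\,\frac{\delta\kappa}{\log 2k}.$$

*(iii) The average reproduces all volumes and cuts. With entrywise $\ell_1$-norms,*

$$\Big\|\frac1T\sum_t\mathbf f^t-\mathbf d\Big\|_1\le2\delta,\qquad \Big\|\frac1T\sum_t\tilde W_{\mathbf f^t}-W\Big\|_1\le\kappa+3\sqrt\delta .$$

*Each component is obtained from one application of Theorem 4.1.*

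Property (i) is a statement about every vertex: the selfloop added at vertex $i$ has absolute weight at most $\kappa f^t_i$. Fixing $\delta$ and taking $\kappa=\delta\lambda_{k+1}(\mathcal L)$ gives item (b) of the introduction.

### 4.3. The logarithm is necessary

**Proposition 4.3 (Lower Bounds).**

*(i) For $0<\kappa\le1/2$ and integers $N,b\ge1$ there is a graph on $2^Nb$ vertices whose Laplacian has at most $2^N$ eigenvalues different from $1$, and on which every nonzero $\mathbf f\ge0$ with $\ell(\mathbf f)\le\kappa\operatorname{vol}(\mathbf f)$ has $\lambda_2(\mathcal L_{\mathbf f})\le8\kappa/N$.*

*(ii) For all $k\ge2$, $\kappa$ and $\delta$ there is a graph on which the conclusions of Theorem 4.2 require at least $(1-\delta)k$ components.*

For $\kappa\le\delta$, the graphs in (i) have $k\le2^N$. So no adjustment within distance $\kappa$ of $\mathcal L$ has gap above $16\kappa/\log2k$, and this occurs for arbitrarily large $k$ and $n/k$. For fixed $\delta$, Theorem 4.2 is therefore optimal up to constants in both the gap and the number of components.

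The same graphs show that Theorem 4.1 is optimal. If $Y$ has entries in $[0,\kappa]$, then the vector $\mathbf f$ in (1) satisfies $\ell(\mathbf f)\le\kappa$, so (i) applies.

### 4.4. Application: exact mixtures by soft spectral clustering

If we control the added selfloops only in total, the mixture can be made exact.

**Theorem 4.4 (Exact Mixture).** *For every $\varepsilon>0$, the procedure of Section 2.1 returns an exact mixture with at most $n$ components and loss at most $\varepsilon$, in which every component satisfies*

$$\lambda_2(\mathcal L_{\mathbf f})\ \ge\ \frac{\varepsilon}{\log n}.$$

*It uses at most $n^2$ eigenvector computations and polynomially many further operations on real numbers.*

Every exact mixture with loss at most $\varepsilon$ has a component with $\ell(\mathbf f)\le\varepsilon\operatorname{vol}(\mathbf f)$. Proposition 4.3(i) with $b=1$ thus shows that, for $\varepsilon\le1/2$, the bound is optimal within the factor $8\log2<6$.

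## 5. Geometric Interpretation

### 5.1. In neighborhood graphs the dimension controls the gap

Let $x_1,\dots,x_n\in\mathbb R^m$. The **Gaussian graph** has weights $w_{ij}=\exp(-\|x_i-x_j\|^2/2\sigma^2)$. The **$r$-graph** has $w_{ij}=1$ if $\|x_i-x_j\|\le r$, and $w_{ij}=0$ otherwise. Both formulas include $i=j$.

As the bandwidth shrinks, the number $k$ of small eigenvalues grows without bound. However, a diagonal modification can first confine a component to one region of space, and then only the eigenvalues of that region count.

**Proposition 5.1 (Neighborhood Graphs).** *Let $G$ be a Gaussian graph or a connected $r$-graph on arbitrary points of $\mathbb R^m$, and let $\kappa\le1$. Then Theorem 4.2 also holds with (ii) replaced by*

$$\lambda_2(\mathcal L_{\mathbf f^t})\ \ge\ \frac{c\,\delta\kappa}{m\log\big(2m/(\delta\kappa)\big)},$$

*where $c>0$ is an absolute constant.*

No convergence conditions and no regularity of the sampling density are needed.

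### 5.2. Partitions pay the square

On a grid, the loss of a set is a surface area, while the loss of a smooth bump is a squared gradient. The effect seen on the cycle therefore persists in every dimension.

**Proposition 5.2 (Partitions).** *Let $G$ be the discrete torus $(\mathbb Z/L\mathbb Z)^m$ with $L\ge3$, and put $\varepsilon=1/(2L)$. Every partition with loss at most $\varepsilon$ has a part $S$ with*

$$\lambda_2(\mathcal L_{\mathbf d\mathbf 1_S})\ \le\ 32\pi^2\,\frac{\varepsilon^2\log(1/\varepsilon)}{\log n}.$$

Hence no partitioning algorithm, whatever its running time, can match Theorem 4.4 within a constant factor.

## 6. Further Related Work

Bansal et al. (2026) compute partitions with loss $\varepsilon$ whose parts have conductance, and even flow expansion, at least $\varepsilon/(\log n\cdot e^{O(\sqrt{\log\log n})})$. The components in Theorem 4.4 have conductance at least $\varepsilon/(2\log n)$, certified by an eigenvalue, but they overlap. Sun et al. (2026) give recent bi-criteria guarantees for partitions into clusters. Makarychev et al. (2024) avoid the Cheeger loss in the outer expansion of clusters by placing buffers between them. Our bounds concern the gap inside each component.

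Ashbaugh et al. (1991) study which potentials minimize or maximize an eigenvalue gap of a Schrödinger operator. For random diagonal perturbations, the estimate of Minami (1996) yields gaps that are inverse polynomial in $n$. We know of no earlier general bound with logarithmic dependence on $n$. The name of Theorem 4.1 refers to the isolation lemma of Mulmuley et al. (1987).

Several ingredients are borrowed. Creating a strong minimum by a small linear perturbation is the theme of variational principles such as that of Stegall (1978). Repeated linearization of a concave term is the concave-convex procedure (Yuille & Rangarajan, 2003). We pass from one component to a mixture by online gradient ascent (Zinkevich, 2003).

In Theorem 4.4, the loss of a split is computed by the IMS localization formula (see Simon, 1983), and memberships derived from eigenvectors appear in Deuflhard & Weber (2005). Barak et al. (2008) exploit the additivity of squared Hellinger losses. Austin (2018) and Eldan (2020) decompose measures under an entropy budget.

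## 7. Discussion

We have used $\mathbf f$-adjusting as a fractional version of taking an induced subgraph. Algebraically, small diagonal modifications suffice to decompose any graph into expanders, and their gap is within a logarithm of the size of the modification. Geometrically, this logarithm is bounded in terms of the dimension and the accuracy.

The components overlap, and we claim no improved bound for partitions. We have not optimized the constants, and we do not show that the dependence on $\delta$ in Theorem 4.2 is optimal. Operation counts refer to exact real arithmetic.

## Supplement: Proofs

### A. Proof of Theorem 4.1

Shift $M$ so that $\lambda_1(M)=0$. Let $\Pi$ be the spectral projector for the eigenvalues below $\varepsilon$, and put $\rho_i=\sqrt{\Pi_{ii}}$. Then $\sum_i\rho_i^2\le k$, and $|(\Pi\mathbf v)_i|\le\rho_i$ for every unit vector $\mathbf v$. Set

$$K=128k,\qquad\omega=\varepsilon/256,\qquad\beta=\omega/\log K .$$

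For $s\ge0$ let $c_i(s)$ be the point of $[\rho_i^2/K,\rho_i^2]$ nearest to $s$. Define $\varphi_i(s)=\log(\rho_i^2/c_i(s))$, with $\varphi_i=0$ if $\rho_i=0$. This function is non-increasing and takes values in $[0,\log K]$. For a unit vector $\mathbf v$ put

$$\hat v_i=\sqrt{c_i(v_i^2)},\qquad X_{\mathbf v}=\beta\operatorname{diag}\big(\varphi_i(v_i^2)\big),\qquad \Phi(\mathbf v)=\mathbf v^TM\mathbf v+\beta\sum_i\int_0^{v_i^2}\varphi_i(s)\,ds .$$

The entries of $X_{\mathbf v}$ lie in $[0,\omega]$, and $\Phi\ge0$.

**Step 1: clipping hardly changes vectors of low energy.** Suppose that $\mathbf v^TM\mathbf v\le2\omega$. Then $\|\mathbf v-\Pi\mathbf v\|^2\le2\omega/\varepsilon=1/128$. Where clipping lowers $|v_i|$, the change is $|v_i|-\rho_i\le|v_i-(\Pi\mathbf v)_i|$. Where it raises $|v_i|$, the change is at most $\rho_i/\sqrt K$. Hence

$$\big\|\hat{\mathbf v}-|\mathbf v|\big\|^2\le\frac1{128}+\frac kK=\frac1{64}. \tag{2}$$

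**Step 2: a descent inequality.** We claim that all unit vectors $\mathbf u,\mathbf v$ satisfy

$$\Phi(\mathbf v)-\Phi(\mathbf u)\le\mathbf v^T(M+X_{\mathbf u})\mathbf v-\mathbf u^T(M+X_{\mathbf u})\mathbf u-\beta\|\hat{\mathbf v}-\hat{\mathbf u}\|^2 . \tag{3}$$

By the definitions, equality holds if the last term is replaced by $-\beta\sum_{i:\rho_i>0}J_i$, where

$$J_i=\int_{u_i^2}^{v_i^2}\log\frac{c_i(s)}{\hat u_i^2}\,ds .$$

The integrand is non-negative for $s\ge u_i^2$ and non-positive for $s\le u_i^2$. So $J_i\ge0$, and restricting the range of integration can only decrease it. If $\hat u_i\ne\hat v_i$, the interval between $\hat u_i^2$ and $\hat v_i^2$ lies within this range, and $c_i(s)=s$ on it. Using $\log x\ge1-1/x$, we obtain in either case

$$J_i\ \ge\ 2\hat v_i^2\log\frac{\hat v_i}{\hat u_i}-\hat v_i^2+\hat u_i^2\ \ge\ (\hat v_i-\hat u_i)^2 .$$

This proves (3).

**Step 3: every plane contains vectors with different absolute values.** Let $\mathbf p,\mathbf q$ be orthonormal, and put $\mathbf p'=(\mathbf p+\mathbf q)/\sqrt2$ and $\mathbf q'=(\mathbf p-\mathbf q)/\sqrt2$. Then

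$$\big\||\mathbf p|-|\mathbf q|\big\|^2+\big\||\mathbf p'|-|\mathbf q'|\big\|^2=4-\sum_i\big(2|p_iq_i|+|p_i^2-q_i^2|\big)\ge4-2\sqrt2,$$

because each summand is at most $\sqrt2\,(p_i^2+q_i^2)$. So for one of the two pairs, the absolute values are at distance at least $\sqrt{2-\sqrt2}>3/4$.

**Step 4: iteration.** Let $\mathbf u$ be a unit vector with $\operatorname{gap}(M+X_{\mathbf u})<\beta/32$. Take orthonormal eigenvectors $\mathbf p,\mathbf q$ for the two smallest eigenvalues of $M+X_{\mathbf u}$. Every unit vector $\mathbf v$ in their span satisfies

$$\mathbf v^T(M+X_{\mathbf u})\mathbf v\le\lambda_1(M+X_{\mathbf u})+\beta/32 .$$

Since $\lambda_1(M+X_{\mathbf u})\le\omega$, we have $\mathbf v^TM\mathbf v\le2\omega$, so (2) applies. The pair from Step 3 is therefore at distance at least $1/2$ after clipping. Thus some $\mathbf v\in\{\mathbf p,\mathbf q,\mathbf p',\mathbf q'\}$ has $\|\hat{\mathbf v}-\hat{\mathbf u}\|\ge1/4$. By (3),

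$$\Phi(\mathbf v)\le\Phi(\mathbf u)+\frac\beta{32}-\frac\beta{16}=\Phi(\mathbf u)-\frac\beta{32}.$$

Start from a lowest unit eigenvector of $M$, for which $\Phi\le\omega$, and replace $\mathbf u$ by $\mathbf v$ as long as the gap is below $\beta/32$. As $\Phi\ge0$, there are at most $32\log K$ replacements. At the end,

$$\operatorname{gap}(M+X_{\mathbf u})\ge\frac{\varepsilon}{2^{13}\log(128k)}\ge2^{-16}\frac{\varepsilon}{\log2k}. \qquad\square$$

### B. Proof of Theorem 4.2

Put $\tau=\kappa/32$ and $\varepsilon=\delta\tau/4$. Call a diagonal matrix $Y$ a *response* to $\mathbf z\in[0,1]^n$ if

$$\tau z_i\le Y_{ii}\le\kappa\ \text{ for all } i,\qquad\lambda_1(\mathcal L+Y)\le\tau\langle\mathbf z,\mathbf d\rangle+\varepsilon . \tag{4}$$

**Step 1: responses with a gap exist.** Let $M=\mathcal L+\tau\operatorname{diag}(\mathbf z)$. The test vector $\sqrt{\mathbf d}$ gives $\lambda_1(M)\le\tau\langle\mathbf z,\mathbf d\rangle$. Since $M\succeq\mathcal L$ and $\lambda_1(M)+\varepsilon\le2\tau<\kappa/\delta$, at most $k$ eigenvalues of $M$ are smaller than $\lambda_1(M)+\varepsilon$. Take $X$ from Theorem 4.1. Then $Y=\tau\operatorname{diag}(\mathbf z)+X$ is a response, and

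$$\operatorname{gap}(\mathcal L+Y)\ge2^{-23}\,\frac{\delta\kappa}{\log2k}.$$

**Step 2: the component of a response.** For any response let $\mathbf f=\mathbf u^2$ be as in (1). The entries of $Y$ and the number $\lambda_1(\mathcal L+Y)$ lie in $[0,\kappa]$. Hence $\|\mathcal L_{\mathbf f}-\mathcal L\|\le\kappa$, and $\lambda_2(\mathcal L_{\mathbf f})=\operatorname{gap}(\mathcal L+Y)$. This gives (i) and (ii). From (4) and $\ell(\mathbf f)+\tau\langle\mathbf z,\mathbf f\rangle\le\lambda_1(\mathcal L+Y)$ we also obtain

$$\ell(\mathbf f)\le2\tau,\qquad\langle\mathbf z,\mathbf f-\mathbf d\rangle\le\delta/4 . \tag{5}$$

Now let $\Pi$ be the spectral projector of $\mathcal L$ for the eigenvalues below $\kappa/\delta$, and let $\rho_i=\sqrt{\Pi_{ii}}$. Then $\sum_i\rho_i^2=k$. Also $\rho_i^2\ge d_i>0$, since $\sqrt{\mathbf d}$ lies in the range of $\Pi$. By (5), $\|\mathbf u-\Pi\mathbf u\|^2\le2\tau\delta/\kappa=\delta/16$.

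Put $h_i=\min\{f_i,4\rho_i^2\}$. If $h_i\ne f_i$, then $u_i\le2(u_i-\rho_i)\le2|u_i-(\Pi\mathbf u)_i|$. Consequently

$$\|\mathbf f-\mathbf h\|_1\le\frac\delta4,\qquad\sum_i\frac{(h_i-d_i)^2}{\rho_i^2}\le\sum_i\frac{h_i^2+d_i^2}{\rho_i^2}\le5 . \tag{6}$$

**Step 3: volumes.** Let $\eta=\delta/10$ and $\mathbf z^1=0$. Given $\mathbf z^t$, choose a response and obtain $\mathbf f^t,\mathbf h^t$ from Step 2. Let $z_i^{t+1}$ be the point of $[0,1]$ nearest to $z_i^t+\eta(h_i^t-d_i)/\rho_i^2$. For every $\mathbf z\in[0,1]^n$, (6) gives

$$\sum_i\rho_i^2(z_i^{t+1}-z_i)^2\le\sum_i\rho_i^2(z_i^t-z_i)^2+2\eta\langle\mathbf z^t-\mathbf z,\mathbf h^t-\mathbf d\rangle+5\eta^2 .$$

Sum over $t\le T$. The initial weighted squared distance is at most $k$. By (5) and $\mathbf h^t\le\mathbf f^t$, we have $\langle\mathbf z^t,\mathbf h^t-\mathbf d\rangle\le\delta/4$. Thus

$$\frac1T\sum_t\langle\mathbf z,\mathbf h^t-\mathbf d\rangle\le\frac\delta4+\frac k{2\eta T}+\frac{5\eta}2\le\frac{3\delta}4 .$$

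By (6), the average $\bar{\mathbf f}=\frac1T\sum_t\mathbf f^t$ satisfies $\langle\mathbf z,\bar{\mathbf f}-\mathbf d\rangle\le\delta$ for all $\mathbf z\in[0,1]^n$. Both $\bar{\mathbf f}$ and $\mathbf d$ are probability vectors, so $\|\bar{\mathbf f}-\mathbf d\|_1\le2\delta$.

**Step 4: cuts.** By Cauchy–Schwarz, $\frac1T\sum_t\tilde W_{\mathbf f^t}\le\tilde W_{\bar{\mathbf f}}$ entrywise. The entries on the left sum to at least $1-\kappa$, and those on the right to at most $1$. So the two matrices differ by at most $\kappa$ in $\ell_1$. Finally, with $\mathbf x=\sqrt{\bar{\mathbf f}}$ and $\mathbf y=\sqrt{\mathbf d}$,

$$\|\tilde W_{\bar{\mathbf f}}-W\|_1\le\sum_{i,j}a_{ij}\big(|x_i-y_i|\,x_j+y_i\,|x_j-y_j|\big)\le2\|\mathbf x-\mathbf y\|\le2\sqrt{2\delta}\le3\sqrt\delta.\qquad\square$$

### C. Proof of Proposition 4.3

(i) Let $Q$ be the adjacency matrix of the cube $\{\pm1\}^N$, and let $J_b$ be the all-ones matrix of order $b$. On $V=\{\pm1\}^N\times\{1,\dots,b\}$ take $W=A/n$, where

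$$A=\Big((1-2\kappa)I+\frac{2\kappa}NQ\Big)\otimes\frac{J_b}b .$$

The eigenvalues of $\mathcal L$ are $4\kappa j/N$ with multiplicity $\binom Nj$, for $0\le j\le N$, together with $n-2^N$ eigenvalues equal to $1$.

Let $\operatorname{vol}(\mathbf f)=1$ and $\ell(\mathbf f)\le\kappa$. Let $F(x)=\sum_yf(x,y)$, and let $x^{(j)}$ be $x$ with coordinate $j$ flipped. Put $\gamma_j=\sum_x\sqrt{F(x)F(x^{(j)})}$. Since $\sum_y\sqrt{f(x,y)}\le\sqrt{bF(x)}$,

$$1-\kappa\le\langle\sqrt{\mathbf f},A\sqrt{\mathbf f}\rangle\le1-2\kappa+\frac{2\kappa}N\sum_j\gamma_j .$$

Hence $\gamma_j\ge1/2$ for some $j$. For $g(x,y)=x_j$, the same estimate gives $\mathcal E_{\mathbf f}(\mathbf g)\le4\kappa\gamma_j/N$. Let $\alpha$ be the $F$-mass of $\{x_j=1\}$. By Cauchy–Schwarz, $\gamma_j^2\le4\alpha(1-\alpha)=\operatorname{Var}_{\mathbf f}(\mathbf g)$. Therefore $\lambda_2(\mathcal L_{\mathbf f})\le4\kappa/(N\gamma_j)\le8\kappa/N$.

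(ii) Take $n=k$ and $A=(1-s)I+sJ_k/k$ with $s>0$ small. All $k$ eigenvalues of $\mathcal L$ are then below $\kappa/\delta$. For a probability vector $\mathbf f>0$, testing with the indicator of vertex $i$ gives $\lambda_2(\mathcal L_{\mathbf f})f_i(1-f_i)\le s$. Summing over $i$ yields

$$1-\max_if_i\le ks/\lambda_2(\mathcal L_{\mathbf f}).$$

As $s\to0$, every component satisfying Theorem 4.2(ii) thus approaches a point mass. An average of $T\le k$ such components puts mass $1-o(1)$ on a set of volume at most $T/k$. For small $s$, Theorem 4.2(iii) therefore forces $T/k\ge1-\delta$. $\square$

### D. Proof of Theorem 4.4

Put $\lambda=\varepsilon/\log n$ and

$$H(\mathbf f)=\sum_{i:f_i>0}f_i\log\frac{\operatorname{vol}(\mathbf f)}{f_i}\ge0,\qquad\Psi(\mathbf f)=\ell(\mathbf f)+\lambda H(\mathbf f).$$

Initially $\Psi(\mathbf d)=\lambda H(\mathbf d)\le\varepsilon$. We show that the sum of $\Psi$ over all components never increases. This bounds the final loss by $\varepsilon$.

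**Splitting.** Let $\mathbf f$ be split into $\mathbf f'=\mathbf f\cos^2\boldsymbol\theta$ and $\mathbf f''=\mathbf f\sin^2\boldsymbol\theta$. Then

$$\ell(\mathbf f')+\ell(\mathbf f'')-\ell(\mathbf f)=\sum_{i,j}a_{ij}\sqrt{f_if_j}\,\big(1-\cos(\theta_i-\theta_j)\big)\le\mathcal E_{\mathbf f}(\boldsymbol\theta)\le\lambda\operatorname{Var}_{\mathbf f}(\boldsymbol\theta).$$

Define $b\in(0,\pi/2)$ by $\cos^2b=\operatorname{vol}(\mathbf f')/\operatorname{vol}(\mathbf f)$. Jensen's inequality and $\cos x\le e^{-x^2/2}$ for $|x|<\pi/2$ give

$$\begin{aligned}H(\mathbf f)-H(\mathbf f')-H(\mathbf f'')&=\sum_if_i\Big(\cos^2\theta_i\log\frac{\cos^2\theta_i}{\cos^2b}+\sin^2\theta_i\log\frac{\sin^2\theta_i}{\sin^2b}\Big)\\&\ge-2\sum_if_i\log\cos(\theta_i-b)\ \ge\ \operatorname{Var}_{\mathbf f}(\boldsymbol\theta).\end{aligned}$$

Hence $\Psi(\mathbf f')+\Psi(\mathbf f'')\le\Psi(\mathbf f)$.

**Rescaling.** More than $n$ components satisfy a nontrivial relation $\sum_tc_t\mathbf f^t=0$. Its coefficients take both signs, since the components are non-negative and nonzero. Replacing $\mathbf f^t$ by $(1+sc_t)\mathbf f^t$ preserves their sum. As $\Psi$ is homogeneous of degree one, its total is affine in $s$. Move $s$ from $0$ in a non-increasing direction until a factor vanishes, and drop the vanished components. Repeat until at most $n$ remain. The surviving components keep their supports and their Laplacians.

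**Termination.** Since $\boldsymbol\theta$ attains $0$ and $\pi/2$, both parts of a split have strictly smaller support. After $j$ rounds, every component with gap below $\lambda$ is therefore supported on at most $n-j$ vertices. None is left after $n-1$ rounds. Each round, and the final check, needs at most $n$ eigenvector computations. $\square$

### E. Proof of Proposition 5.1

Keep $\tau$ and $\varepsilon$ from Section B. Steps 2–4 there apply to any responses, so it suffices to construct responses with the claimed gap. For the $r$-graph write $\sigma=r$.

**Step 1: a partition into cells.** In this step only, we use the unnormalized weights $w_{ij}\le1$ and their degrees. This does not affect $A$.

The $w$-weighted mean of $\|x_i-x_j\|^2$ is at most $2m\sigma^2$. This is clear for the $r$-graph. For the Gaussian graph, the Fourier transform of $e^{-\|x\|^2/4\sigma^2}$ is pointwise at most $2^{m/2}$ times that of $e^{-\|x\|^2/2\sigma^2}$. Hence

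$$\sum_{i,j}w_{ij}\,e^{\|x_i-x_j\|^2/4\sigma^2}\le2^{m/2}\sum_{i,j}w_{ij},$$

and Jensen's inequality gives the claim.

A uniformly shifted grid of side $R=3m\sigma/\varepsilon$ separates $x_i$ from $x_j$ with probability at most $\sqrt m\,\|x_i-x_j\|/R$. So some shift partitions $V$ into cells $B$ with loss at most $\sqrt2\,m\sigma/R\le\varepsilon/2$.

Let $A_B$ be $A$ with all entries outside $B\times B$ set to zero. Each cell splits into $q=\lceil3m^{3/2}/\varepsilon\rceil^m$ cubes of diameter at most $\sigma$. A vertex in a cube containing $\nu$ points has degree at least $\nu/2$. By symmetry and $2/(d_id_j)\le d_i^{-2}+d_j^{-2}$,

$$\|A_B\|_F^2=\sum_{i,j\in B}\frac{w_{ij}^2}{d_id_j}\le\sum_{i,j\in B}\frac{w_{ij}}{d_i^2}\le\sum_{i\in B}\frac1{d_i}\le2q .$$

**Step 2: confinement to one cell.** Given $\mathbf z$, averaging over the cells yields a nonempty $B$ with

$$\ell(\mathbf d\mathbf 1_B)+\tau\langle\mathbf z,\mathbf d\mathbf 1_B\rangle\le\big(\tau\langle\mathbf z,\mathbf d\rangle+\varepsilon/2\big)\operatorname{vol}(\mathbf d\mathbf 1_B).$$

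Put $M=\mathcal L+\operatorname{diag}\big(\tau\mathbf z+\frac\kappa2\mathbf 1_{V\setminus B}\big)$. The test vector $\sqrt{\mathbf d}\,\mathbf 1_B$ gives $\lambda_1(M)\le\tau\langle\mathbf z,\mathbf d\rangle+\varepsilon/2$. In particular, $\lambda_1(M)+\varepsilon/2\le\kappa/16$.

Let $\mathbf v$ be a unit vector in the span of the eigenvectors of $M$ with eigenvalues below $\kappa/16$. Then $\mathbf v^TA\mathbf v\ge15/16$ and $\|\mathbf v\mathbf 1_{V\setminus B}\|^2\le1/8$, so

$$\mathbf v^TA_B\mathbf v\ge\frac{15}{16}-\frac2{\sqrt8}>\frac15 .$$

By the min-max principle, this span has dimension at most $25\|A_B\|_F^2\le50q$.

Apply Theorem 4.1 to $M$ with $\varepsilon/2$ in place of $\varepsilon$. Then $Y=M-\mathcal L+X$ satisfies (4), and

$$\operatorname{gap}(\mathcal L+Y)\ge2^{-17}\,\frac{\varepsilon}{\log(100q)}.$$

Since $\varepsilon=\delta\kappa/128$, we have $\log(100q)=O\big(m\log(2m/(\delta\kappa))\big)$. $\square$

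### F. Proof of Proposition 5.2

Some part $S$ has $\ell(\mathbf f)\le\varepsilon\operatorname{vol}(\mathbf f)$ for $\mathbf f=\mathbf d\mathbf 1_S$. Then at most $2m\varepsilon|S|$ edges leave $S$, and at most $2\varepsilon|S|$ of them do so in some direction $j$.

A cyclic line in direction $j$ that meets both $S$ and its complement contains at least two such edges. These lines therefore contain at most $L\varepsilon|S|=|S|/2$ points. So at least half of $S$ consists of complete lines.

On a complete line, $g(x)=\cos(2\pi x_j/L)$ has mean $0$ and mean square $1/2$. Hence $\operatorname{Var}_{\mathbf f}(\mathbf g)\ge\operatorname{vol}(\mathbf f)/4$. Only edges in direction $j$ contribute to the energy, so

$$\mathcal E_{\mathbf f}(\mathbf g)\le\frac{\operatorname{vol}(\mathbf f)}{2m}\Big(\frac{2\pi}L\Big)^2 .$$

Thus $\lambda_2(\mathcal L_{\mathbf f})\le8\pi^2/(mL^2)$. Substituting $m=\log n/\log L$ and $L=1/(2\varepsilon)$ proves the claim. $\square$
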